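# A DICHOTOMY FOR LEARNING EQUILIBRIA IN WEIGHTED ROUTING GAMES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study routing games on acyclic networks with finitely many weighted players, each using a single path. Every edge has a latency $\alpha\ell+\beta$, where $\alpha,\beta\ge0$ and $\ell$ comes from a fixed class of continuous nondecreasing functions. If the class consists of affine functions, or of exponentials with a common rate, the differential equation of the linear reward-inaction algorithm converges to a Nash equilibrium from every interior point. We prove that for every other class, three players sharing one source and one sink can reproduce any bimatrix game. For each such class, approximate mixed equilibria are PPAD-hard to find, at inverse polynomial accuracy with three players and at constant accuracy with many. It is also undecidable whether the algorithm learns an equilibrium from the uniform start as its step tends to zero. From a two-counter machine we build a three-player game in which the probability of success tends to 1 if the machine halts, and to 0 otherwise.

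*Keywords:* learning algorithm, Nash equilibria, weighted routing game, replicator equation, PPAD, undecidability

## 1. Introduction

Users of a road or communication network rarely see more than the delay on the path they have just taken. Wardrop [22] described the equilibrium that such users are expected to reach. Whether they can reach it with so little information is a separate question.

Barth, Bournez, Boussaton and Cohen [6] studied this question for finitely many weighted players who follow the linear reward-inaction algorithm. For small steps the algorithm follows a replicator equation. They found a Lyapunov function for this equation when latencies are affine, and observed that no function of the same kind exists for quadratic latencies. This leaves open whether nonlinear latencies defeat only that proof, or the algorithm, or every efficient way of learning.

We answer this for every class of continuous nondecreasing latencies, when edges may scale a latency and add a constant to it. Call a class *tame* if its members are all affine, or all of the form $\alpha e^{\varphi f}+\beta$ with the same $\varphi$. Call it *wild* otherwise. In tame classes the replicator equation converges from every interior point (Theorem 1). For each wild class we prove three results.

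- Every bimatrix game is a routing game with three players, one source and one sink, up to duplicated and dominated paths (Theorem 2).
- Approximate mixed equilibria are PPAD-hard to find. This holds at inverse polynomial accuracy with three players, and at constant accuracy with many players who each have a bounded number of paths (Theorem 3).
- With three players and a uniform start, it is undecidable whether the replicator equation converges to an equilibrium. It is also undecidable whether the stochastic algorithm does so with probability tending to 1 as its step tends to zero (Theorem 4).

Three weights suffice, and they depend only on the class. The weights $1,2,3$ work for the latencies $\alpha f^2+\beta$, and for the latencies $\alpha f^4+\beta$ used in road planning.

Two players who share an edge delay each other, and in a tame class the ratio of their two delays depends only on their weights. In a wild class two different ratios can be obtained, and combining them gives arbitrary payoffs. We then design a bimatrix game whose cumulative payoffs act as the registers of a counter machine. The registers grow geometrically while each step adds a bounded error. The computation therefore tolerates the unwanted paths of the network, and it survives the noise of the algorithm for long enough.

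## 2. Related Work

The algorithm and its differential equation are analysed for general games in [21]. Pointwise convergence of the replicator equation in linear congestion games is proved in [18].

Weighted potentials were found for affine latencies in [9] and for exponential ones in [19]. Harks, Klimm and Möhring [11] showed that these are the only classes that guarantee a weighted potential. Harks and Klimm [10] showed that they are the only ones that guarantee a pure equilibrium. The boundary between tame and wild classes is thus theirs. Our Lemma 5.1 follows their approach, including the use of a third player to shift loads. Their results do not determine the complexity of mixed equilibria, which always exist, or the behaviour of learning in games that do have a pure equilibrium.

Milchtaich [16] represents every finite game as a weighted network game, with latency functions tailored to the game. Here the latency class is imposed in advance.

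Deciding whether a weighted congestion game has a pure equilibrium is NP-hard [8]. Finding a mixed equilibrium of an unweighted congestion game to exponential precision is CLS-complete [5], even in networks with linear latencies [3]. In those games inverse polynomial accuracy is easy. Klimm and Warode [14] prove PPAD-hardness for splittable flows with player-specific latencies. Our arrangement of crossing routes comes from [1, 14], but all our players face the same latency functions. We know of no earlier classification of latency classes by the complexity of mixed equilibria in the unsplittable model.

Andrade, Frongillo and Piliouras [4] prove that reachability is undecidable for the replicator equation in matrix games. They embed a Turing-complete flow in an invariant submanifold and use specially chosen initial points. Hirota [13] proves that the probability of a basin of attraction can be noncomputable, for the replicator equation and for multiplicative weights. Our simulation works from an open set of starts around the uniform one, inside a routing game, and it determines the outcome of a stochastic algorithm that sees only its own payoffs. Storing counters in the exponents of real variables is standard for hybrid systems [12].

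## 3. The Traffic Model

The network is a directed acyclic graph with edge set $E$, possibly with parallel edges. Player $i\in\{1,\dots,N\}$ has a weight $w_i>0$, a source and a sink. She may choose any path between them. The game is *single-commodity* if all players have the same source and the same sink. We write $m$ for the largest number of paths of a player.

The load $f_e$ of an edge is the total weight of its users. The latency of a path is the sum of the latencies $\ell_e(f_e)$ of its edges.

**Definition 3.1.** A *class* is a nonempty set $\mathcal L$ of continuous nondecreasing functions $\mathbb R_+\to\mathbb R_+$. In an *$\mathcal L$-game*, each edge has latency $\alpha\ell+\beta$ for some $\ell\in\mathcal L$ and $\alpha,\beta\ge0$ depending on the edge.

Put $\psi_\varphi(f)=(e^{\varphi f}-1)/\varphi$ for $\varphi\neq0$, and $\psi_0(f)=f$. The class is *tame* if, for some $\varphi\in\mathbb R$, all its members are linear combinations of $1$ and $\psi_\varphi$. Otherwise it is *wild*.

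### 3.1. *Game theoretic setting*

A mixed profile $Q$ gives each path $P$ of player $i$ a probability $q_{i,P}$. It is *interior* if all these probabilities are positive. Let $h_{i,P}(Q)$ be her expected latency when she takes $P$. Put
$$\bar h_i=\sum_Pq_{i,P}h_{i,P},\qquad \operatorname{gap}(Q)=\max_i\Big(\bar h_i-\min_Ph_{i,P}\Big).$$
We omit the index $i$ when the player is clear.

The profile is a *Nash equilibrium* if its gap is zero. Let $X$ be twice the largest latency that a player can experience, and assume $X>0$. The profile is an *$\varepsilon$-equilibrium* if its gap is at most $\varepsilon X$.

**Remark 3.1.** The coefficients in our reductions are rational combinations of finitely many reals that depend only on $\mathcal L$. An instance is encoded by these rational coordinates. If the members of $\mathcal L$ map rationals to rationals, the coefficients are themselves rational. A mixed strategy is output as a list of paths with their probabilities.

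## 4. Distributed Algorithm

**Definition 4.1 (Linear reward-inaction).** Fix a step $b\in(0,1)$. In round $n$, each player $i$ draws a path $P_i$ from $q_i[n]$. She receives the reward $r_i=1-(\text{her latency})/X\in[1/2,1]$, and sets
$$q_{i,P}[n+1]=q_{i,P}[n]+b\,r_i\big(\mathbf 1_{P=P_i}-q_{i,P}[n]\big).\tag{1}$$

### 4.1. *Evolution over time*

The expected increment in (1) is $b\,q_P(\bar h-h_P)/X$. This leads to the interpolation $Q^b(t)=Q[\lfloor tX/b\rfloor]$ and to the replicator equation
$$\dot q_{i,P}=q_{i,P}(\bar h_i-h_{i,P}).\tag{2}$$

**Proposition 4.1** ([21]; see also [6]). *For a fixed start and a fixed $t$, the profile $Q^b(t)$ converges in probability to the solution $Q(t)$ of (2) as $b\to0$.*

**Proposition 4.2.** *(a) If an interior solution of (2) converges, its limit is a Nash equilibrium.*

*(b) Under (1), almost surely each player eventually repeats one path forever, and $Q[n]$ converges to the corresponding pure profile.*

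**Proof.** (a) Otherwise some path has $h_P<\bar h$ at the limit, and its probability grows without bound.

(b) In any state, pick for each player a path of probability at least $1/m$. After she has chosen it $n$ times in a row, its probability is at least $1-(1-1/m)(1-b/2)^n$. The product of these bounds over all $n\ge0$ and all players is positive and independent of the state. Lévy's zero-one law gives the claim. □

### 4.2. *Convergence for tame classes*

The next theorem combines known ingredients: the potentials of [9, 11, 19], the square-root coordinates of [2], and a theorem of Łojasiewicz [15]. The last says that every gradient trajectory of an analytic function on a compact analytic Riemannian manifold converges.

**Theorem 1.** *Let $\mathcal L$ be tame, and consider any $\mathcal L$-game.*

*(a) Every interior solution of (2) converges to a Nash equilibrium.*

*(b) For fixed $N$, a pure equilibrium can be found with polynomially many arithmetic operations, comparisons and exponentiations.*

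*(c) If the weights lie in a fixed finite set, players who take turns and observe only their own latencies can reach an $\varepsilon$-equilibrium in $O(N^2m/\varepsilon)$ rounds, for $0<\varepsilon\le 1$.*

**Proof.** Put $\gamma_i=\psi_{-\varphi}(w_i)>0$. For a set $S$ of users of total weight $f$, consider
$$\sum_{i\in S}\gamma_i,\qquad \frac{e^{\varphi f}-1}{\varphi}\ \ (\text{if }\varphi\ne0),\qquad \frac12\Big(f^2+\sum_{i\in S}w_i^2\Big)\ \ (\text{if }\varphi=0).$$
Removing $i$ from $S$ lowers these by $\gamma_i$, $\gamma_ie^{\varphi f}$ and $\gamma_if$ respectively. Take the appropriate linear combination on each edge and sum over edges. We get a function $\Phi$ that changes by $\gamma_i$ times the change in latency of $i$ when she changes path. Inserting the players one at a time shows that $0\le\Phi\le X\sum_i\gamma_i$.

(a) Let $F(Q)$ be the expectation of $\Phi$. Then $\partial F/\partial q_{i,P}-\gamma_ih_{i,P}$ does not depend on $P$. The variables $\zeta_{i,P}=2\sqrt{\gamma_iq_{i,P}}$ lie on a product of spheres, on which $F$ is a polynomial with gradient $\zeta_{i,P}(h_{i,P}-\bar h_i)/2$. So (2) reads $\dot\zeta=-\operatorname{grad}F$. The solution converges, and Proposition 4.2(a) applies.

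(b) Make the graph layered by inserting edges of latency zero. Minimize $\Phi$ by dynamic programming over the positions of the $N$ players in each layer.

(c) Each player in turn tries all her paths, and moves if she gains more than $\varepsilon X$. A pass takes at most $Nm$ rounds, and the range of $\Phi$ allows $O(N/\varepsilon)$ moves. □

## 5. Routing Games over a Wild Class

### 5.1. *Choosing three weights*

Suppose players of weights $w_1,w_2$ share an edge of latency $\ell$ that already carries a load $z$. The delays they suffer from each other form the vector
$$v(\ell,z)=\big(\ell(z+w_1+w_2)-\ell(z+w_1),\ \ \ell(z+w_1+w_2)-\ell(z+w_2)\big).$$

**Lemma 5.1.** *If $\mathcal L$ is wild, there are $\ell_1,\ell_2,\theta\in\mathcal L$ and positive rationals $w_1,w_2,w_3$ such that*

- *the vectors $v^1=v(\ell_1,0)$ and $v^2=v(\ell_2,w_3)$ are linearly independent;*
- *the numbers $\theta(w_1),\theta(w_2),\theta(w_3)$ are distinct.*

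**Proof.** Both conditions are open, so real weights suffice. We may discard the constant members of $\mathcal L$.

*Case 1: all members are strictly increasing.* Suppose the lemma fails. Then $v(\ell_1,0)$ and $v(\ell_2,z)$ are parallel for all $\ell_1,\ell_2$ and all distinct positive $w_1,w_2,z$. By continuity this holds for all $w_1,w_2>0$ and $z\ge0$. Taking $(w_1,w_2)=(s,2s)$ shows that
$$\frac{\ell(z+3s)-\ell(z+2s)}{\ell(z+2s)-\ell(z+s)}$$
depends neither on $\ell$ nor on $z$. Write it as $e^{s\varphi(s)}$.

On the grid $\{s,2s,\dots\}$, each $\ell$ then agrees with some $\alpha\psi_{\varphi(s)}+\beta$. For $s=1/n$ the grid contains $1,2,3$. The values there force $\varphi(1/n)=\varphi(1)$ and determine $\alpha,\beta$. By continuity $\ell=\alpha\psi_{\varphi(1)}+\beta$ everywhere, so $\mathcal L$ is tame, a contradiction.

*Case 2: some member $\ell$ is constant on an interval.* Take $\ell_1=\ell_2=\theta=\ell$. Let $S$ be the set of positive points near which $\ell$ is not constant. In every neighbourhood of such a point, $\ell$ takes infinitely many values. It is therefore enough to obtain independence with two of the weights in $S$, since perturbing these two gives distinct values.

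Suppose first that a maximal interval of constancy has a left end $u>0$, and contains $[u,u']$ with $u'>u$. Points of $S$ accumulate at $u$ from the left. Choose $w_1,w_2\in S$ with
$$u/2<w_1<w_2<u,\qquad \ell(w_1)<\ell(w_2),\qquad w_2-w_1\le u'-u.$$
The entries of $v^1$ are positive and different. If $\ell(u+w_2)>\ell(u)$, take $w_3=u-w_1$, so that the entries of $v^2$ are positive and equal. Otherwise take $w_3=u-w_2$, so that the first entry of $v^2$ is positive and the second is zero.

In the remaining case, $\ell$ is constant on some $[0,u]$ and strictly increasing afterwards. Take $w_1=u/2$ and $w_2=w_3=u$. The entries of $v^1$ are positive and equal, and those of $v^2$ are different. □

For example, take the weights $1,2,3$. For $\ell(f)=f^2$ the two vectors are $(8,5)$ and $(20,11)$. For $\ell(f)=f^4$ they are $(80,65)$ and $(1040,671)$.

### 5.2. *Representing a game*

In a *bipartite polymatrix game* $\Gamma$, the players have type 1 or 2, and some pairs of different types are *linked*. The payoff of player $i$ is $u_i=\sum_jA^{ij}(a_i,a_j)$, summed over the players linked to her. A bimatrix game is the case of two players and one link.

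**Theorem 2.** *Let $\mathcal L$ be wild and let $\Gamma$ be a bipartite polymatrix game. Add one* ballast *player, with a single action, for each link. For every large enough $M$ there is an $\mathcal L$-game on these players, with the weights of Lemma 5.1, of the following form. Each player has a nonempty group of* canonical *paths for each of her actions. Her other paths are called* stray.

1. *If all players use canonical paths, each player $i$ of $\Gamma$ has latency $B_i-u_i$, where $B_i$ is a constant. The latency of a ballast player then does not depend on which canonical path she uses.*
2. *Whatever the others do, the latency of a stray path exceeds by at least $M$ the average latency of any group of the same player.*
3. *All path latencies are at most $C_0M$. Each player can share edges with at most $\nu$ players, herself included.*

*The graph, $C_0$ and $\nu$ depend neither on the payoffs nor on $M$. If $\Gamma$ is a bimatrix game, the $\mathcal L$-game has three players and can be taken single-commodity.*

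By 1 and 2, the equilibria of the routing game are exactly the profiles that avoid stray paths and induce an equilibrium of $\Gamma$.

**Proof.** Ballast players have type 3, and a player of type $k$ has weight $w_k$.

*The graph.* A *route* is a player together with one of her actions. A *crossing* is a tuple $\kappa=(i,a,j,a')$, where $i$ has type 1, $j$ is linked to $i$, and $a,a'$ are their actions. It belongs to three routes: $(i,a)$, $(j,a')$, and the route of the ballast player of the link. Give each crossing a level in $\{1,\dots,d\}$, so that the crossings of a route have different levels.

For each crossing create two consecutive edges, with latencies $\alpha_\kappa\ell_1$ and $\alpha'_\kappa\ell_2$. Each route has one *station* at each level, defined as follows.

- At one of its crossings, the station consists of both edges for types 1 and 2, and of the second edge alone for type 3.
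- At a level where the route has no crossing, the station is a new node.
- At levels $0$ and $d+1$, the stations are the player's own source and sink.

Along each route of type $k$, join the end of each station to the beginning of the next by $J$ parallel edges, called *lanes of type $k$*. In the bimatrix case, identify the three sources, and also the three sinks.

Every path from a source to a sink contains exactly $d+1$ lanes. A path of a player of type $k$ is canonical if all its lanes have type $k$. A crossing belongs to only one route of each type, so a canonical path follows one of the player's own routes. This defines the groups. The number $\nu$ can be read off the graph and does not depend on $J$.

*The lanes.* Put $\theta_k=\theta(w_k)$, $\Theta=\max_k\theta_k$ and $\omega=\min_{k\ne l}(\theta_k-\theta_l)^2$. Define
$$\lambda_k(y)=\frac3\omega\big(2(\Theta-\theta_k)y+\theta_k^2\big).$$
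A lane of type $k$ has latency $M\lambda_k(\theta(f))$, which is allowed in an $\mathcal L$-game. For $l\ne k$ we have
$$\lambda_l(\theta_k)-\lambda_k(\theta_k)=3(\theta_k-\theta_l)^2/\omega\ge3.\tag{3}$$
Let $\lambda^*$ be an integer bounding all the $\lambda_k(\theta(f))$ for $f\le\nu\max_lw_l$. Take $J=(d+1)\nu\lambda^*$.

*The crossings.* By Lemma 5.1 we can solve
$$\alpha_\kappa v^1+\alpha'_\kappa v^2=K(v^1+v^2)-\big(A^{ij}(a,a'),\,A^{ji}(a',a)\big).\tag{4}$$
Choose the integer $K$ so large that all the solutions are nonnegative.

Suppose all paths are canonical. Then no lane is shared, and the second edge of every crossing carries its ballast player. Player $i$ pays a fixed amount that depends on her route. For each linked player she also pays her coordinate of (4), at the unique crossing where their routes meet. Add a nonnegative constant, or *toll*, to the first lanes of each route, so that the fixed amount is the same on all her routes. This proves 1.

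*Domination.* Let $M$ exceed the contribution of crossings and tolls to the latency of any path. Also let it exceed $\sum_j\max|A^{ij}|$ for each $i$. Then 3 holds with $C_0=(d+1)\lambda^*+1$.

Fix the choices of the others, and let a player of type $k$ draw a uniform path from one group. Each of her lanes is shared with probability at most $\nu/J$. Her expected latency is therefore at most
$$M(d+1)\big(\lambda_k(\theta_k)+\nu\lambda^*/J\big)+M=M(d+1)\lambda_k(\theta_k)+2M.$$
By (3) and monotonicity, a stray path costs her at least $M(d+1)\lambda_k(\theta_k)+3M$. This proves 2. □

For a mixed profile, let $x_j(a)$ be the probability that player $j$ uses the group of $a$. Put $u_i(a,x)=\sum_{j,a'}A^{ij}(a,a')x_j(a')$. Let $\sigma$ be the total stray probability of the players who can share an edge with $i$. Since $|B_i|\le(C_0+1)M$, every path $P$ in the group of $a$ satisfies
$$|h_{i,P}-B_i+u_i(a,x)|\le(2C_0+2)M\sigma.\tag{5}$$
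Likewise, the expected latencies of two canonical paths of a ballast player differ by at most $C_0M\sigma$.

### 5.3. *Hardness of approximate equilibria*

We use two results on games with payoffs in $[0,1]$. For some $c>0$, finding an $n^{-c}$-approximate equilibrium of an $n\times n$ bimatrix game is PPAD-hard [7]. For some constant accuracy, the same holds for bipartite polymatrix games of degree three with two actions per player [20].

**Theorem 3.** *Let $\mathcal L$ be wild. There are constants $c,\varepsilon_0>0$, depending on $\mathcal L$, for which the following problems are PPAD-hard.*

*(a) Find an $|E|^{-c}$-equilibrium of a three-player single-commodity $\mathcal L$-game.*

*(b) Find an $\varepsilon_0$-equilibrium of an $\mathcal L$-game with arbitrarily many players, each having one of three fixed weights and a bounded number of paths.*

**Proof.** Apply Theorem 2 and take an $\varepsilon$-equilibrium. Its gap is at most $2\varepsilon C_0M$. By property 2, each player has stray probability at most $2\varepsilon C_0$. Assign this probability to an arbitrary action. By (5), the resulting profile is an $O(\varepsilon\nu C_0^2M)$-approximate equilibrium of $\Gamma$.

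For an $n\times n$ bimatrix game take $d=n^2$ and $\nu=3$. Then $K=O(1)$, and $J$, $C_0$ and $M$ can be taken $O(n^2)$. The network has polynomial size, which gives (a).

In the polymatrix case each route has a bounded number of crossings, so greedy colouring gives a bounded $d$. With parallel lanes counted once, the network has bounded depth and bounded degrees. Hence $\nu$ is bounded, and so are $J$, $C_0$, $M$ and $m$. This gives (b). □

Thus, unless PPAD has randomized polynomial algorithms, no learning rule using polynomial time per round reaches an $\varepsilon_0$-equilibrium of all these games in polynomially many rounds. Theorem 1(b) and (c) give the opposite conclusions for tame classes.

## 6. Long-Term Behaviour over a Wild Class

### 6.1. *A game that computes*

A two-counter machine has finitely many instructions and two counters, initially zero. At each step it tests which counters are zero, changes each by $-1$, $0$ or $1$ without making it negative, and selects its next instruction. The halting instruction repeats itself. Whether it is ever reached is undecidable [17].

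Let $n_1(k),n_2(k)$ be the counters at step $k$, and put $n_0(k)=0$. Given a scale $Z$, define for $j=0,1,2$
$$Z_{j,k}=16^k4^{-n_j(k)}Z,\qquad Z_{j,-1}=0,\qquad Z_k=Z_{0,k}.$$
For $k\ge0$, each ratio $Z_{j,k+1}/Z_{j,k}$ is $4$, $16$ or $64$.

Let the *state* $p_k$ record the instruction, the previous changes of the counters (none if $k=0$), and $k\bmod4$. Let $\tau(k)\in\{0,1\}^2$ indicate which counters are zero. There are functions $\operatorname{next}$ and $\mu_j$, with $0<\mu_j\le64$, such that
$$p_{k+1}=\operatorname{next}(p_k,\tau(k)),\qquad Z_{j,k+1}=Z_{j,k-1}+\mu_j(p_k,\tau(k))\,Z_{j,k}.\tag{6}$$
The state also determines the sign $s(p_k)=s_k$, defined as $+1,+1,-1,-1$ for $k\equiv0,1,2,3\pmod4$.

Fix a parameter $\rho\ge100$, and put $\Lambda=\rho+1000$ and $H=100\Lambda$. We now define a bimatrix game, the *core game*.

An action $a=(\chi,\chi_0,\chi_1,\chi_2,\tau_1,\tau_2,\eta,p)$ consists of seven bits and a state. A *memory* is a real vector $\xi=(c,z_0,z_1,z_2,g,(y_p)_p)$. It holds a clock $c$, three registers $z_j$, a halting flag $g$ and one number for each state. The *score* of an action is
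$$U(a,\xi)=\chi c+\sum_{j=0}^2\chi_j(c-z_j)+\sum_{j=1}^2\tau_j(2z_j-z_0)+\eta g+y_p.$$

Call $a$ a *signal* if $p$ has the halting instruction and $\chi>\chi_0$. An action $a$ of the opponent moves the memory of player $i\in\{1,2\}$ with the velocity $F_i(a)$ given by
$$\begin{aligned}
\dot c&=(-1)^i\big[\,2\chi-1-1000\,s(p)(\chi-\chi_0)\big],\\
\dot z_j&=\mu_j(p,\tau)(\chi-\chi_j),\\
\dot y_{p'}&=(\chi-\chi_0)\,\mathbf 1_{p'=\operatorname{next}(p,\tau)},\\
\dot g&=-1+H\,\mathbf 1_{\eta=1\text{ or }a\text{ is a signal}}.
\end{aligned}$$
The payoff of player $i$ for $a$ against $a'$ is $U(a,F_i(a'))$. We extend $F_i$ linearly to mixed actions. Let $R\ge1$ bound these payoffs and the coordinates of the velocities in absolute value. All norms are maximum norms.

When the registers are positive, the action of highest score has $\chi-\chi_j=1$ exactly while $0<c<z_j$. So a clock that sweeps through this interval at unit speed adds $\mu_jz_j$ to the opponent's register. This is the recurrence (6). The two clocks will sweep alternately.

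Let $\xi_1^*$ have $c=-3$, $z_0=z_1=z_2=1$, $g=-1$ and $y_{p_0}=1/16$. Let $\xi_2^*$ have $c=g=-1$. All their other coordinates are zero.

**Definition 6.1.** A *run of scale $Z$* consists of measurable mixed actions $x_i(t)$ and memories $\xi_i(t)=\xi_i(0)+\int_0^tF_i(x_{3-i})$, for $i=1,2$ and $t\ge0$, such that
$$x_i(a,t)\le\rho\exp\Big(U(a,\xi_i(t))-\max_{a'}U(a',\xi_i(t))\Big).\tag{7}$$
We also require $\|\xi_1(0)-Z\xi_1^*\|\le R$ and $\|\xi_2(0)-Z'\xi_2^*\|\le R$ for some $Z'\in[100Z,\rho Z]$.

**Proposition 6.1.** *The core game has no pure equilibrium. Every run whose scale $Z$ exceeds a computable threshold has the following properties.*

*(a) At every time, one of the players can gain at least $10^{-4}$ by deviating.*

*(b) There is $t_1\in(0,\infty]$, finite if and only if the machine halts, such that for $i=1,2$*
$$\int_0^tx_i(\eta=1)\le\frac{3t}8\qquad\text{for all }t\le t_1.$$
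*If $t_1$ is finite, both flags are at least $Z$ at time $t_1$.*

**Proof.** Against a pure action, either $\dot c=\pm1$ and $\dot z_0=0$, or $|\dot c|\ge999$ and $|\dot z_0|\le64$. So every best response has $\chi=\chi_0$. Against such actions, player 2 wants to match the opponent's $\chi$ and player 1 wants to differ from it. Hence no pure equilibrium exists.

In the rest of this proof, $C$ denotes computable constants depending only on the machine and $\rho$, and $Z$ is large compared with them. By (7), a bit whose coefficient in $U$ is $\beta$ takes its lower-scoring value with probability at most $Ce^{-|\beta|}$. The same bound holds for a state whose $y_p$ is $|\beta|$ below the largest.

*The invariant.* In step $k$, player 1 is *active* if $k$ is even, and player 2 is active if $k$ is odd. The other player is *passive*, and her coordinates carry a tilde. The factor $(-1)^i$ equals $s_ks_{k+1}$ for the passive player and $-s_ks_{k+1}$ for the active one.

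Put $\delta_k=(1-2^{-k-1})/100$. We construct times $T_k$ at which:

- (I1) $2Z_k\le-s_kc\le4Z_k$ and $50Z_k\le-s_{k+1}\tilde c\le\Lambda Z_k$;
- (I2) $|z_j-Z_{j,k}|\le\delta_kZ_{j,k}$ and $|\tilde z_j-Z_{j,k-1}|\le\delta_kZ_{j,k-1}+R$;
- (I3) $\|y\|\le Z_k/8$, $\|\tilde y\|\le Z_k/100$, and $y_{p_k}\ge y_p+Z_k/32$ for $p\ne p_k$.

These hold at $T_0=0$. Assume they hold at $T_k$, and put $\Delta=-s_{k+1}\tilde c$. Let $T_{k+1}$ be the first later time at which
$$\Delta=48Z_k,\quad\text{or}\quad\|\tilde z\|=32Z_k,\quad\text{or}\quad t=T_k+2\Lambda Z_k.$$

*The active memory.* On $[T_k,T_{k+1}]$, the numbers $\tilde c$ and $\tilde c-\tilde z_j$ have sign $-s_{k+1}$ and absolute value at least $16Z_k$. The passive player's four bits $\chi,\chi_0,\chi_1,\chi_2$ therefore all follow this sign, except with probability $Ce^{-Z_k}$.

Up to an error $Ce^{-Z_k}$, the active player thus has $\dot c=s_k$, $\dot z=0$ and $\dot y=0$. Her coordinates $c,z,y$ stay within $1$ of
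$$c^\circ(t)=c(T_k)+s_k(t-T_k),\qquad z^\circ=z(T_k),\qquad y(T_k).$$

*The passive memory.* By (I2), $2z_j^\circ-z_0^\circ$ is at least $Z_k/4$ if $n_j(k)=0$, and at most $-Z_k/4$ otherwise. Together with (I3), this shows that the active player chooses
$$p=p_k,\qquad\tau=\tau(k),\qquad\chi=\mathbf 1_{c^\circ>0},\qquad\chi_j=\mathbf 1_{c^\circ>z_j^\circ},\tag{8}$$
except with probability at most
$$C\Big(e^{-Z_k/40}+e^{-|c^\circ|}+\sum_je^{-|c^\circ-z_j^\circ|}\Big).$$
This bound has integral at most $C$ over the step. Hence $\tilde c,\tilde z,\tilde y$ stay within $C$ of the motion produced by (8).

To describe that motion, put $u=s_kc^\circ$. It increases at unit speed from $-u_0$, where $u_0\in[2Z_k,4Z_k]$. Each interval $0<c^\circ<z_j^\circ$ is crossed while $|u|<u_0$. During these crossings $\tilde z_j$ increases by $\mu_jz_j^\circ$, and $\tilde y_{p_{k+1}}$ increases by $z_0^\circ$. Nothing else changes in $\tilde z$ or $\tilde y$.

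By (6) and (I2), the final value of $\tilde z_j$ in this motion is within $\delta_kZ_{j,k+1}+R$ of $Z_{j,k+1}\le16Z_k$. So the true $\|\tilde z\|$ never reaches $32Z_k$.

In the same motion, $\dot\Delta=-\operatorname{sgn}u+1000\cdot\mathbf 1_{0<c^\circ<z_0^\circ}$. Thus $\Delta\ge50Z_k$ while $u\le u_0$, and afterwards
$$\Delta=\Delta(T_k)+u_0+1000z_0^\circ-u.$$
The true $\Delta$ therefore reaches $48Z_k$ within time $(\Lambda+970)Z_k+C<2\Lambda Z_k$, and this ends the step. At that moment $994Z_k-C\le u\le2\Lambda Z_k$.

Now exchange the roles. Since $48Z_k=3Z_{k+1}$ and $s_{k+2}=-s_k$, we obtain (I1). We obtain (I2) because
$$(\delta_{k+1}-\delta_k)Z_{j,k+1}\ge2^kZ/100\ge C.$$
Finally, $\tilde y_{p_{k+1}}$ has gained between $0.99Z_k-C$ and $1.01Z_k+C$, while every other coordinate of $y$ and $\tilde y$ has moved by at most $C$. This gives (I3) and completes the induction. The times $T_k$ tend to infinity and satisfy $T_{k+1}\le3\Lambda Z_k$.

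*Proof of (a).* In step $k$, the active player gains at least $1/2$ by changing either $\chi$ or $\chi_0$ to the value $(1+s_k)/2$. If she cannot gain $10^{-4}$, both bits have this value except with probability $2\cdot10^{-4}$. The passive clock then moves in direction $s_{k+1}$ at speed at least $1-1002\cdot2\cdot10^{-4}>3/4$. With probability above $1/2$, the passive player's bit $\chi$ follows the opposite sign. She gains at least $3/8$ by correcting it.

*Proof of (b).* If the machine halts, let $k$ be the first step with a halting state, and let $t_0$ be the time at which $c^\circ$ enters $[0,z_0^\circ]$ in that step. Otherwise put $t_0=t_1=\infty$.

In a non-halting step $l$, signals have probability at most $Ce^{-Z_l/40}$. In step $k$, the action (8) is not a signal before $t_0$. So the probability of a signal has integral at most $C$ over $[0,t_0)$.

While both flags are at most $-Z/2$, we have $Hx_i(\eta=1)\le1$. Each flag is then at most $-Z+R+HC<-Z/2$. So both flags stay below $-Z/2$ until $t_0$, and $x_i(\eta=1)\le1/100$ until then. This settles the non-halting case.

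In the halting case put $t_1=t_0+Z_k/2$. Since $t_0\ge u_0-z_0^\circ\ge0.99Z_k$, we have $t_0/100+(t-t_0)\le3t/8$ on $[t_0,t_1]$. This gives the integral bound.

Throughout step $k$, both flags are at least $-4\Lambda Z_k$. From $t_0+Z_k/100$ to $t_1$, the active player signals with probability at least $1/2$, so the passive flag rises at speed at least $49\Lambda$. It exceeds $Z_k$ on $[t_0+Z_k/4,t_1]$. On that interval the passive player has $\eta=1$ with probability at least $1/2$. The active flag therefore also exceeds $Z_k$ at $t_1$. □

**Remark 6.1.** Consider multiplicative weights in the core game, with a constant step at most $1/R$ and initial scores $U(\cdot,Z\xi_1^*)$ and $U(\cdot,100Z\xi_2^*)$. Its piecewise constant trajectory satisfies (7), since a score moves by at most $1$ per round. So this discrete algorithm simulates computations of unbounded length. In [4] only bounded ones were obtained for it.

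### 6.2. *Starting and stopping the computation*

We give each player two more actions, $\mathsf{start}$ and $\mathsf{stop}$. Let $C_1$ and $L$ be parameters, and put $D=100R$. Define
$$F_1(\mathsf{start})=L^2\xi_1^*,\qquad F_2(\mathsf{start})=100C_1^2L^2\xi_2^*.$$
Let $F_i(\mathsf{stop})$ have $\dot g=1$ and all other coordinates zero. Choose a core action $a_i^+$ maximizing $U(\cdot,\xi_i^*)$, and note that this maximum is nonnegative. The payoffs of player $i$ are as follows.

- A core action $a$ earns $U(a,F_i(a'))$ against any action $a'$.
- The action $\mathsf{start}$ earns $L$ less than $a_i^+$.
- The action $\mathsf{stop}$ earns $D$ against $\mathsf{stop}$ and against core actions with $\eta=1$. It earns $-D$ against the other core actions, and $-L^2$ against $\mathsf{start}$.

Apply Theorem 2 to this bimatrix game, with $M\ge L^2$. Call a path *core* if it lies in the group of a core action or is a canonical path of the ballast player. Call a profile *balanced* if the probabilities of any two paths of a player differ by a factor of at most 2.

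The next definition lets us treat (1) and (2) together. For a piecewise continuous curve $Q(t)$ of interior profiles, put
$$Y_P(t)=\frac{q_P(t)}{q_P(0)}\exp\int_0^t(h_P-\bar h).$$

**Definition 6.2.** For $1\le T\le\infty$, the curve is *regular up to $T$* if $Q(0)$ is balanced and, for all $t\le T$:

- $Y_P(t)\le2e^t$ for every path $P$;
- $1/2\le Y_P(t)\le2$ whenever $P$ is core or $t\le1$.

A solution of (2) has $Y_P\equiv1$, so it is regular forever if its start is balanced.

Write $S_i(a,t)=\int_0^tu_i(a,x)$ for the cumulative payoff of an action, with $S_3=0$ for the ballast player. Let $\hat x_i$ be $x_i$ conditioned on the core actions, and let $\sigma$ be the total stray probability. From now on, $C$ denotes computable constants that depend only on the graph and $\mathcal L$. They do not depend on $C_1$, $\rho$, $L$ or $M$.

**Lemma 6.2.** *The parameters can be chosen computably, with $L$ as large as we wish, so that every curve regular up to $T$ has the following properties.*

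*(a) For $t\le T$ and $i=1,2$,*
$$\sigma(t)\le Ce^{-(M-1)t},\qquad x_i(\mathsf{start},t)\le Ce^{-(L-1)t}.\tag{9}$$
*If $P,P'$ lie in the groups of actions $a,a'$ of any one player $i$, then*
$$\Big|\ln\frac{q_P}{q_{P'}}-\ln\frac{Y_P}{Y_{P'}}-S_i(a,t)+S_i(a',t)\Big|\le C.\tag{10}$$

*(b) There is a run of scale $Z\ge L/C_1$, shifted to begin at time 1, to which Proposition 6.1 applies. Let $t_1$ be the time given by that proposition, after the shift. For $1\le t\le\min(T,t_1)$, the mixed actions of the run are the $\hat x_i(t)$, and*
$$|S_i(a,t)-U(a,\xi_i(t))|\le2\ \text{ for core }a,\qquad x_i(\mathsf{stop},t)\le e^{-20Rt}.\tag{11}$$

**Proof.** We choose $C_1$, then $\rho$, then $L$, then $M$. The graph depends only on the number of actions, which none of these choices affects.

(a) Compare $\ln q_P$, for a stray path $P$, with the average of $\ln q_{P'}$ over a core group. Property 2 of Theorem 2 and regularity give
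$$q_P(t)\le8e^{-(M-1)t}\max_{P'\text{ core}}q_{P'}(t).\tag{12}$$
This bounds $\sigma$ and gives $M\int_0^T\sigma\le C$. Integrating (5), or its analogue for the ballast player, yields (10). Also $S_i(\mathsf{start},t)-S_i(a_i^+,t)\le-Lt+C$, so (10) gives the second bound in (9).

(b) *The first unit of time.* If $L\ge R+D$, no action ever earns more than $2L$ above $\mathsf{start}$. By (10) and (12), $x_i(\mathsf{start},t)\ge e^{-2Lt}/C$ for $t\le1$. With (9), this lets us fix $C_1$ so that
$$\kappa_i:=L\int_0^1x_{3-i}(\mathsf{start},t)\,dt\in[1/C_1,\,C_1].$$
Put $Z=L\kappa_1$ and $Z'=100C_1^2L\kappa_2$, so that $100\le Z'/Z\le100C_1^4$. For $t\ge1$ define
$$\xi_i(t)=\int_0^1F_i(x_{3-i})+\int_1^tF_i(\hat x_{3-i}).$$
At time 1 these memories are within $R$ of $Z\xi_1^*$ and $Z'\xi_2^*$.

*Later times.* Let $x(\mathsf{stop})$ be the sum of the two probabilities of $\mathsf{stop}$. For a core action $a$, large $L$ and $t\ge1$, (9) gives
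$$|u_i(a,x)-U(a,F_i(\hat x_{3-i}))|\le CC_1^2L^2e^{-(L-1)t}+2R\,x(\mathsf{stop}).\tag{13}$$
Let $T^*$ be the first time at which $2R\int_1^tx(\mathsf{stop})=1$, or $\infty$ if there is none. For large $L$, the first bound of (11) holds up to $\min(T,T^*)$.

By (10), the $\hat x_i$ then satisfy (7) with a constant $C$ in place of $\rho$. Fix $\rho$ above this constant and above $100C_1^4$. After $\min(T,T^*)$, continue with mixed actions proportional to $\exp U(\cdot,\xi_i)$. We obtain a run, and Proposition 6.1 applies to it for large $L$.

For $1\le t\le\min(T,T^*,t_1)$, each player's probability of non-core paths has integral at most 1 over $[1,t]$. Proposition 6.1(b) then gives
$$S_i(\mathsf{stop},t)\le(D-L\kappa_i)-D(t-1)/4+2D.$$
On the other hand, $S_i(a_i^+,t)\ge-Rt$. By (10), for large $L$,
$$x_i(\mathsf{stop},t)\le C\exp\big(t+Rt+4D-25Rt-L/C_1\big)\le e^{-20Rt}.$$
So $2R\int_1^tx(\mathsf{stop})<1$, and $T^*$ is not reached by time $\min(T,t_1)$. □

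### 6.3. *Undecidability of convergence*

**Theorem 4.** *Let $\mathcal L$ be wild. From a two-counter machine one can compute a three-player single-commodity $\mathcal L$-game that has a pure equilibrium and satisfies the following, for every balanced start.*

*(a) If the machine halts, the solution of (2) converges to a Nash equilibrium. The probability that algorithm (1) converges to a Nash equilibrium tends to 1 as $b\to0$.*

*(b) If the machine does not halt, the solution of (2) has gap at least $10^{-5}$ for all $t\ge1$. The probability that algorithm (1) converges to a Nash equilibrium tends to 0 as $b\to0$.*

**Proof.** Take the game of Section 6.2, with $L$ large. Call a path *final* if it lies in a group of $\mathsf{stop}$ or is a canonical path of the ballast player. When the others use final paths, a player's final paths all have the same latency, and her other paths are strictly worse. Every profile of final paths is thus an equilibrium.

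*The equation, when the machine does not halt.* Here $t_1=\infty$. For $t\ge1$, the estimates (5), (9), (11) and (13) show that every path of a core action $a$ has expected latency within $10^{-6}$ of $B_i-U(a,F_i(\hat x_{3-i}))$. Each player gives core paths probability at least $1/2$. The bound on the gap follows from Proposition 6.1(a).

*The equation, when the machine halts.* Let $G_i(t)$ be the increase in $S_i(a,t)$ when the bit $\eta$ of $a$ is changed from 0 to 1. It does not depend on $a$, and its derivative is the $g$-coordinate of $F_i(x_{3-i})$. By (11), $G_i(t_1)\ge Z-4$.

While both $G_i$ are at least $Z/2$, core actions with $\eta=0$ have probability at most $Ce^{-Z/2}$, by (10). The action $\mathsf{stop}$ and the core actions with $\eta=1$ all produce $\dot g\ge1$. By (9), the contribution of $\mathsf{start}$ and of stray paths tends to zero with $1/L$, uniformly for $t\ge1$. So both $G_i$ increase forever after $t_1$.

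From then on, $\mathsf{stop}$ earns at least $D/2$ and every other action earns at most $R+1$. By (9) and (10), the probability of non-final paths decays exponentially. So does $h_P-\bar h$ for each final path $P$. Hence $Q(t)$ converges to a profile of final paths.

*The algorithm, when the machine halts.* Let $\pi(Q)$ be the total probability of non-final paths. By continuity there is $\pi_0\in(0,1)$ such that, when $\pi<\pi_0$, every final path of a player is better than all her non-final ones. In this region $\pi(Q[n])$ is a supermartingale.

Given $\delta\in(0,1)$, choose $t$ with $\pi(Q(t))<\delta\pi_0$. By Proposition 4.1, $\pi(Q^b(t))<\delta\pi_0$ with probability tending to 1. By the maximal inequality, $\pi$ then stays below $\pi_0$ forever with probability at least $1-\delta$. In that event the pure limit given by Proposition 4.2(b) consists of final paths.

*The algorithm, when the machine does not halt.* We show that $\mathsf{stop}$ dies out before the noise can disturb the computation. Put $t_b=\ln(1/b)/(10R)$. The game is now fixed, and all limits are taken as $b\to0$.

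For a path $P$, let $d_n=b(\bar h-h_P)(Q[n])/X$, so that $|d_n|\le b/2$. The process
$$W_P[n]=\frac{q_P[n]}{q_P[0]}\prod_{l<n}(1+d_l)^{-1}$$
is a positive martingale of mean 1. Up to time $t_b$ there are $O(b^{-1}\ln(1/b))$ rounds. Since $\ln(1+d_l)=d_l+O(b^2)$, the function $Y_P$ of the curve $Q^b$ equals $(1+o(1))W_P$, uniformly up to $t_b$.

By (1), the conditional variance of $W_P[n+1]/W_P[n]$ is at most $4b^2/q_P[n]$. Let $T_P$ be the first time at which $q_P<\sqrt b$. Stop $W_P$ at $\min(T_P,t_b)$, or earlier if it leaves $[2/3,3/2]$. The stopped martingale has variance $O(\sqrt b\,\ln(1/b))$. So, with probability tending to 1, $W_P$ stays in $[2/3,3/2]$ up to and including time $\min(T_P,t_b)$.

For $b\le1/2$ we always have $q_P(t)\ge q_P(0)e^{-2Xt}$. Hence every $T_P$ is at least some deterministic $t'_b$ that tends to infinity. By the maximal inequality, $\sup_nW_P[n]\le e^{t'_b}$ with probability tending to 1. This gives $Y_P(t)\le2e^t$ for $T_P\le t\le t_b$.

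With probability tending to 1, the curve $Q^b$ is therefore regular up to
$$T=\min\Big(t_b,\ \min_{P\text{ core}}T_P\Big).$$
Assume that it is. By (9), the cumulative payoffs of two core actions differ by at most $2RT+O(1)$ at time $T$. By Lemma 6.2, each player then gives core paths probability at least $1/2$. So (10) shows that every core path has
$$q_P(T)=\Omega(e^{-2Rt_b})=\Omega(b^{1/5}),$$
which exceeds $\sqrt b$ for small $b$. It follows that $T=t_b$, and (11) gives $x_i(\mathsf{stop},t_b)\le b^2$.

In each round in which a player does not play $\mathsf{stop}$, its probability is multiplied by at most $1-b/2$. The probability that either player ever plays it again is thus at most $2b^2\cdot(2/b)=4b$.

So, with probability tending to 1, the pure limit of the algorithm does not involve $\mathsf{stop}$. No such profile is an equilibrium. Indeed, stray paths are dominated, $\mathsf{start}$ is worse than $a_i^+$ against canonical paths, and the core game has no pure equilibrium. □

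Collecting the results, we obtain the dichotomy.

**Theorem 5.** *For every class $\mathcal L$ of continuous nondecreasing latencies, exactly one of the following holds.*

1. *The class is tame. In every $\mathcal L$-game, every interior solution of (2) converges to a Nash equilibrium.*
2. *The class is wild. For three-player single-commodity $\mathcal L$-games, finding an equilibrium to inverse polynomial accuracy is PPAD-hard. For the same family of games and the uniform start, it is undecidable whether (2) converges to a Nash equilibrium, and whether (1) does so with probability tending to 1 as $b\to0$.*

**Proof.** Combine Theorems 1, 3 and 4, noting that the uniform profile is balanced. □

## 7. Conclusion

The convergence of the replicator equation studied in [6] extends from affine latencies to exponentials with a common rate, and to no other class. Any other class, even a single function such as $f^2$, yields routing games as rich as general bimatrix games. Their approximate equilibria are hard for every algorithm, and the success of reward-inaction learning in them is undecidable.

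This also bears on convergence times, which [6] proposed as the next subject of study. For latencies $\alpha f^2+\beta$ with rational coefficients, consider the games in which (2) converges from the uniform start. No computable function of the game bounds the time after which the gap stays below $10^{-6}$. Otherwise, numerical integration past that time would decide halting, by Theorem 4.

Our networks have many crossing routes, and the simulation needs exact coefficients. We leave open whether undecidability persists on series-parallel networks, or under small perturbations of the latencies. For tame classes, Theorem 1(a) concerns the differential equation, and so describes the algorithm only over finite horizons. It does not determine the pure profile at which the algorithm is finally absorbed.
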